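# How Rare Are Hidden Signals? Limits of One Covariate at a Time Selection with Generic Coefficients and Collinear Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines, up to logarithmic factors, how many signals stay hidden when covariates are tested one at a time. We consider sparse regressions with $n$ strictly exogenous covariates, $T$ observations, sub-Gaussian errors of scale $\sigma$, and a signal-to-noise ratio at most polynomial in $n$. The $k$ signals are arbitrary, but their coefficients are generic: they have bounded conditional densities on the logarithmic scale. The design need only have comparable subsamples, and even this is unnecessary for Gaussian errors of known variance. Let $\phi$ be its smallest sparse eigenvalue of order $kn^{\varepsilon}$, and let $t^2=T\phi\beta_{\min}^2/\sigma^2$. We construct a polynomial-time multiple testing procedure whose squared coefficient error is of order $\sigma^2k/(T\phi)$ and which misclassifies of order $k/t^2$ covariates. Both bounds hold in probability, up to a power of $\ln n$ that depends on $\varepsilon$. The first is the rate of best subset selection, whereas the known bound for Lasso has $\phi^2$ in place of $\phi$. We also show that, on a Gaussian design, every one covariate at a time procedure that retains a small fraction of the covariates misses of order $k/t^2$ signals on average. Thus a polylogarithmic $t$ suffices for finding almost all signals, while the threshold for finding all of them with such procedures is $t^2=k$, up to logarithms.

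**Keywords:** Hidden signals, multiple testing, model selection, multicollinearity, smoothed analysis

**JEL Classifications:** C52, C55

## 1 Introduction

This paper studies the reach of one covariate at a time testing in high-dimensional regressions with highly collinear covariates. Chudik, Kapetanios and Pesaran (2018, hereafter CKP) select covariates by testing their net effects on the dependent variable. Their procedure, OCMT, faces two obstacles. *Pseudo-signals* have net effects but do not belong to the model. *Hidden signals* belong to the model but have no net effect. CKP assume a fixed number of signals, $o(T^{1/3})$ pseudo-signals, and a well-conditioned covariance matrix for these variables. They regard hidden signals as exceptional, because a net effect vanishes only when the coefficients satisfy an exact restriction.

Exact cancellation does have probability zero for continuously distributed coefficients (Bühlmann et al., 2010). In a finite sample, however, approximate cancellation does the same damage, and it can be common (Wasserman and Roeder, 2009; Uhler et al., 2013). A multi-stage procedure may also cause it. A proxy that is selected because it fits the data can absorb the net effects of the signals behind it. The conditioning set then depends on the coefficients, and the null-set argument gives no quantitative protection.

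Collinearity limits other fast methods too. Let $\phi$ denote the relevant restricted or sparse eigenvalue of the standardised covariates. The squared coefficient error of best subset selection is of order $\sigma^2k\ln n/(T\phi)$ (Raskutti et al., 2011). The corresponding bound for Lasso is $\sigma^2k\ln n/(T\phi^2)$ (Bickel et al., 2009), which is uninformative once $\phi$ falls to $T^{-1/2}$. Bounds for forward selection also deteriorate with $\phi$ (Kozbur, 2020), and exact recovery by boosting with multiple testing requires signals to dominate their proxies (Kapetanios et al., 2026). Under complexity assumptions, losses of this kind are unavoidable for sparse estimators and worst-case coefficients (Zhang et al., 2014; Lin et al., 2026). Positive results exist for structured covariance matrices (Kelner et al., 2023). The closest result for general designs is that of Chandrasekaran et al. (2025), who obtain a prediction error of order $T^{-1/2}$ when the signals form a uniformly random subset of the covariates.

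We leave the set of signals arbitrary and take the premise of CKP as our main assumption: the nonzero coefficients are generic, in the spirit of smoothed analysis (Spielman and Teng, 2004). We also assume strict exogeneity, sub-Gaussian errors, a polynomially bounded signal-to-noise ratio and comparable subsamples. With $\phi$ of order $kn^{\varepsilon}$ and $t^2=T\phi\beta_{\min}^2/\sigma^2$, we prove the following, up to a power of $\ln n$.

1. A polynomial-time procedure attains the coefficient error of best subset selection. Every covariate may be a pseudo-signal, $k$ may grow, and $\phi$ may vanish at any rate.
2. The procedure makes of order $k/t^2$ selection errors. Its true positive rate therefore tends to one, and its false discovery rate to zero, at polylogarithmic values of $t$. It selects the true model when $t^2$ dominates $k$.
3. The order $k/t^2$ cannot be improved, uniformly over designs, by any procedure that scores covariates one at a time and retains a small fraction of them.

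To our knowledge, no polynomial-time method was known to reach these rates, up to logarithms, for arbitrary signals and unrestricted $\phi$.

Several ingredients are borrowed. Multiplicative reweighting comes from Clarkson (1995). Conditioning on a random number of random variables is the correlation rounding device of Barak et al. (2011), and Chandrasekaran et al. (2025) also project on randomly chosen covariates. Adding noise to limit what a selection step learns is familiar from Dwork et al. (2015) and Tian and Taylor (2018). Our bound for forward selection follows Barron et al. (2008). The main step here is to show that, for each signal, one of polylogarithmically many noise schedules detects it without revealing much about its coefficient. Taking the union over schedules is what keeps the loss logarithmic.

Section 2 sets out the model. Section 3 describes the procedure and its properties. Section 4 gives the lower bound, and Section 5 concludes. Proofs are in the Appendix.

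**Notations:** $\|\cdot\|$ is the Euclidean norm. For a set $A$ of covariates, $P_A$ is the orthogonal projection on their span and $M_A=I-P_A$. A vector is $H$-sparse if it has at most $H$ nonzero entries. A $t$-ratio or net effect with zero denominator is set to zero. The constants $C$ and $N_0$ depend only on the constants $\varepsilon$ and $\kappa$ introduced below, and $C$ may change between occurrences.

## 2 True and Approximating Models

Consider the data generating process

$$y=\mu+u,\qquad \mu=X\beta=\sum_{i\in S}\beta_ix_i, \tag{1}$$

where $X=(x_1,\dots,x_n)$ is $T\times n$ and $S$ is an unknown set of $k\ge1$ signals. We treat $X$ and $S$ as fixed. For random covariates, all statements are conditional on $X$.

The net effect of covariate $j$ given a set $A$ is

$$\theta_j(A)=x_j'M_A\mu/\|M_Ax_j\|.$$

A signal can have a small net effect for two reasons. It may be almost spanned by $A$, so that $|\beta_i|\,\|M_Ax_i\|$ is small. Or its contribution may be cancelled by those of the other signals, in which case it is hidden. We first seek an approximating model that almost spans each signal. If the signals cannot be mimicked by other covariates, such a model must contain them.

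For a bound $H$ on the model size, define

$$t_i=\frac{|\beta_i|}{\sigma}\min_{i\notin A,\ |A|\le H-1}\|M_Ax_i\|,\qquad 
\phi=\min_{v\ne0,\ v\ H\text{-sparse}}\frac{\|Xv\|^2}{T\|v\|^2}. \tag{2}$$

Thus $t_i$ is the smallest ratio of $|\beta_i|$ to its standard error over regressions with at most $H$ regressors. Note that $t_i^2\ge T\phi\beta_i^2/\sigma^2$.

## 3 The Multiple Testing Approach

Fix $\varepsilon\in(0,1)$, and set $m=\lceil8/\varepsilon\rceil$ and $R=m^2+m$. Divide the sample into $R+2$ consecutive blocks. A superscript $(r)$ marks quantities computed from block $r$.

**Assumption 1.** *For a known $\sigma>0$, $E[\exp(\lambda u_\tau)\mid u_1,\dots,u_{\tau-1}]\le\exp(\lambda^2\sigma^2/2)$ for all real $\lambda$ and all $\tau\le T$.*

**Assumption 2.** *The vector $\beta$ is independent of $u$. For each $i\in S$, the conditional distribution of $\beta_i$ given the other coefficients has a density $p$ with $\sup_b|b|p(b)\le K$, where $K\ge1$. Moreover $\sum_{i\in S}|\beta_i|\,\|x_i\|\le\sigma N$ for a known $N\ge n$.*

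The investigator supplies a number $k_0\ge kK$, and we put $H=k_0N^{\varepsilon}$.

**Assumption 3.** *For some $\kappa\ge1$, $\|X^{(r)}v\|\ge\|Xv\|/\kappa$ for every block $r$ and every $H$-sparse $v$.*

Assumption 1 allows heteroskedastic martingale difference errors, and $\sigma$ need only be an upper bound. Since we condition on $X$, it excludes lagged dependent variables.

The density condition in Assumption 2 is free of scale, so signals may be weak and of very different sizes. For example, take any nonzero numbers $\beta_i^0$ and let $\beta_i=\beta_i^0(1+\delta\omega_i)$, with independent $\omega_i$ uniform on $[0,1]$. Then $K=1+1/\delta$. The distribution of $\beta$ need not be known. We think of $N$ as a power of $n$.

Assumption 3 says that collinearity is not much worse within a block than in the whole sample. It does not limit collinearity itself, as the next two remarks show.

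**Remark 1.** Suppose the rows of $X$ are independent $N(0,\Sigma)$, with any $\Sigma$, and the blocks have nearly equal lengths $T_r$. Let $T\ge CH\ln n$. The singular value bounds for Gaussian matrices (Davidson and Szarek, 2001, Theorem II.13) and a union bound over supports give

$$\tfrac12T_r\,v'\Sigma v\le\|X^{(r)}v\|^2\le2T_r\,v'\Sigma v$$

for all $r$ and all $H$-sparse $v$, with probability at least $1-e^{-T/C}$. On this event Assumption 3 holds with $\kappa^2=8(R+2)$, and $\phi\ge\lambda_{\min}(\Sigma)/2$.

**Remark 2.** If $u\sim N(0,\sigma^2I)$ with $\sigma$ known, Assumption 3 can be dropped. Draw independent $\zeta_1,\dots,\zeta_{R+2}\sim N(0,(R+2)\sigma^2I)$, with average $\bar\zeta$. The vectors $y+\zeta_r-\bar\zeta$ are uncorrelated, hence independent, and each is $N(\mu,(R+2)\sigma^2I)$. Use them as the blocks, each with design $X$. Then $\kappa^2=R+2$, while $t_i$ and $T\phi/\sigma^2$ are unchanged. In this case our results hold for every design matrix.

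### 3.1 The procedure

Set

$$c=6\sqrt{\ln N},\quad F=N^{2/m},\quad q=\lceil k_0N^{2/m}\rceil,\quad h=\lceil qN^{5/m}\rceil,\quad s_0=\sigma2^{\lceil\log_2N\rceil},$$

and let $G$ be the least power of two with $G\ge N^{1/m^2}$. A *schedule* is a sequence $(s_1,\dots,s_R)$ from the grid $\{\sigma,2\sigma,4\sigma,\dots,s_0\}$ such that

$$s_r\ge\underline s_{r-1}/G,\qquad\text{where }\ \underline s_r=\min(s_0,\dots,s_r).$$

The number of schedules, $Q$, is at most $(2+\log_2N)^R$.

For each schedule, start with $A_0=\emptyset$ and rejection counts $D_{j,0}=0$. Stage $r=1,\dots,R$ uses only block $r$ and has three steps.

1. *Random controls.* Draw $l$ uniformly from $\{0,\dots,h-1\}$. Draw $l$ covariates independently, with probabilities $\pi_j$ proportional to $F^{D_{j,r-1}}$. Add them to $A_{r-1}$ to form $B_r$.

2. *Tests.* Let $\tilde y=y^{(r)}+s_r\xi$, where $\xi$ is a new standard normal vector. For each $j$ compute
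$$\hat t_{j,r}=\frac{x_j^{(r)\prime}M^{(r)}_{B_r}\tilde y}{s_r\|M^{(r)}_{B_r}x_j^{(r)}\|},\qquad D_{j,r}=D_{j,r-1}+I(|\hat t_{j,r}|>2c).$$

3. *Forward selection.* Starting from $B_r$, add $q$ times the covariate that most reduces the residual sum of squares of $\tilde y$, breaking ties at random. Call the result $A_r$.

The runs form a tree. Schedules with the same $s_1,\dots,s_{r-1}$ share their first $r-1$ stages and Step 1 of stage $r$.

Let $L_0$ be the union of the sets $A_R$ over all schedules. Starting from $L_0$, take $q$ forward selection steps on $y^{(R+1)}$. The result, $L$, is the approximating model. Finally, regress $y^{(R+2)}$ on the covariates in $L$. Let $\hat S$ contain those whose $t$-ratios, computed with $\sigma$, exceed $2c$ in absolute value. Let $\tilde\beta_j$ be the estimated coefficient if $j\in\hat S$, and zero otherwise.

For any data and $N\ge N_0$,

$$|L|+k\le QR(h+q)+q+k\le C(\ln N)^Rk_0N^{7/m}\le H. \tag{3}$$

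The number of arithmetic operations is polynomial in $n$, $T$ and $H$, with a degree that does not depend on $k$ or $\varepsilon$.

### 3.2 Theoretical results

Our first result concerns a single signal along a single schedule. Put

$$a_{i,0}=\frac{\|x_i\|}{s_0},\qquad a_{i,r}=\frac{\|M^{(r)}_{B_r}x_i^{(r)}\|}{s_r},\qquad J_{i,r}^2=\sum_{l=0}^ra_{i,l}^2.$$

Here $J_{i,r}^2$ measures how much the run has learned about $\beta_i$. Let $Z_{i,r}$ be the number of stages $l\le r$ with $|\hat t_{i,l}|>7c$. At those stages the signal was far more significant than it needed to be.

**Proposition 1.** *Suppose Assumptions 2 and 3 hold and $N\ge N_0$. For every schedule, every $i\in S$ and every $r\le R$,*

$$E\big[\,|\beta_i|\,J_{i,r}\,(\kappa G)^{-Z_{i,r}}\big]\le5K(7c)^r. \tag{4}$$

A signal whose $t$-ratio never overshoots is therefore, on average, almost spanned by the controls. This is true although the controls were chosen from the data.

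The proposition is used twice. The random controls ensure that few covariates, by weight, are significant, so that no covariate can be significant $m$ times. This gives $Z_{i,r}<m$, and (4) then provides a rough bound for all signals along every schedule. Next, for each signal there is a schedule that lowers the noise only until that signal becomes significant. Along it $Z_{i,R}=0$, and (4) loses only a power of $\ln N$.

Write $\ell_N=(\ln N)^{2R}$.

**Theorem 1.** *Consider model (1), and suppose Assumptions 1–3 hold and $N\ge N_0$. There is an event $\Omega$ with $\Pr(\Omega)\ge1-N^{-\varepsilon/20}$ such that*

*(a) for each signal $i$, $\;E\big[\,|\beta_i|\,\|M_Lx_i\|\,I_\Omega\big]\le CK\sigma\ell_N$;*

*(b) $E\big[\|M_L\mu\|^2I_\Omega\big]\le CK\sigma^2k\,\ell_N$.*

No eigenvalue enters these bounds. The approximating model may have up to $k_0N^\varepsilon$ regressors, but what it omits is, up to logarithms, no larger than the estimation error of the true model.

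**Theorem 2.** *Under the conditions of Theorem 1, for every $t>0$,*

$$\Pr\Big(\hat S\ne S\ \text{ and }\ \min_{i\in S}t_i\ge t\Big)\le\frac{CKk\,\ell_N}{t^2}+N^{-\varepsilon/20}.$$

Only the signals need be identified here. The other covariates may be exactly collinear among themselves.

**Theorem 3.** *Suppose the conditions of Theorem 1 hold and $\phi>0$.*

*(a) Without any lower bound on the coefficients,*

$$E\big[\|\tilde\beta-\beta\|^2I_\Omega\big]\le\frac{CK\sigma^2k\,\ell_N}{T\phi}.$$

*(b) Suppose $\min_{i\in S}|\beta_i|\ge b>0$. Put $t^2=T\phi b^2/\sigma^2$ and $\tilde S=\{j:|\tilde\beta_j|>b/2\}$. Then*

$$E\big[(|S\setminus\tilde S|+|\tilde S\setminus S|)\,I_\Omega\big]\le\frac{CKk\,\ell_N}{t^2}.$$

*In particular, let $N\to\infty$ with $\varepsilon$ and $\kappa$ fixed and $t^2/(K\ell_N)\to\infty$. Then the true positive rate $|\tilde S\cap S|/k$ tends to one, and the false discovery rate $|\tilde S\setminus S|/(|\tilde S|+1)$ tends to zero, in probability.*

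This false discovery rate refers to the true model, so pseudo-signals count as errors.

**Remark 3.** Take the Gaussian design of Remark 1 with unit variances. Let $T$ be of the order of a power of $n$, and let $k\le T^{1-\delta}$ for some $\delta>0$. Let $\sigma$, $K$ and $b$ be fixed and the coefficients bounded. Choose $k_0=kK$ and $\varepsilon$ small. Then the conclusion of Theorem 3(b) holds whenever $\lambda_{\min}(\Sigma)\ge(\ln T)^{2R+1}/T$. The Lasso bound quoted in the Introduction gives it only when $\phi$ dominates $\sqrt{\ln n/T}$.

## 4 A Limit to One Covariate at a Time Procedures

The selection error in Theorem 3 falls like $1/t^2$, whereas a classical test has an error exponentially small in $t^2$. We now show that the slower rate is intrinsic to testing one covariate at a time.

A *one covariate at a time procedure with budget $H$* makes at most $H$ picks. Before each pick it chooses a measurable score $\psi$ on $\mathbb R^T\times[0,1]$. The score may depend in any way on $y$, on the columns picked so far, and on independent randomisation. Each covariate receives a new uniform variable $\omega_j$. The covariate with the largest $\psi(x_j,\omega_j)$ is picked, with ties broken by $\omega_j$. The final model is any subset of the covariates picked.

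The class includes OCMT, boosting, forward selection and least angle regression, provided they respect the budget. It also includes the procedure of Section 3, since the score $\omega^{1/w(x)}$ samples covariates with probabilities proportional to $w(x_j)$.

Let $n$ and $k$ be even, with $2\le k\le n/2$. For $t\ge1$ and $0<\eta\le1/26$, put $\rho=\eta/t$ and $\sigma=\rho\sqrt T/t$. Let

$$x_{2p-1}=\sqrt{1-\rho^2}\,f_p+\rho g_p,\qquad x_{2p}=-\sqrt{1-\rho^2}\,f_p+\rho g_p,\qquad p=1,\dots,n/2, \tag{5}$$

where the $f_p$ and $g_p$ are $N(0,I_T)$. Let $S=\{1,\dots,k\}$, let the nonzero coefficients be uniform on $[1,2]$, and let $u\sim N(0,\sigma^2I_T)$. All of these are independent.

Here $\lambda_{\min}(\Sigma)=2\rho^2$. On the event in Remark 1, Assumptions 1–3 hold with $K=2$ and any $N\ge\max(n,3kt^2/\eta)$. On that event we also have $T\phi/\sigma^2\ge t^2$, and hence $\min_it_i\ge t$.

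**Theorem 4.** *In design (5), let $\check S$ be the model chosen by any one covariate at a time procedure with budget $H\le\eta n$. Then*

$$E|S\setminus\check S|\ge(1-13\eta)\frac{\eta^2k}{t^2},\qquad
\Pr(S\not\subset\check S)\ge(1-13\eta)\Big[1-\exp\Big(-\frac{\eta^2k}{2t^2}\Big)\Big].$$

*If instead the coefficients are fixed and all equal to one, then $E|S\setminus\check S|\ge(1-13\eta)k$, however large $t$ is.*

If $t^2/k\to0$ and $H/n\to0$, then letting $\eta\to0$ slowly makes the failure probability tend to one. Together with Theorem 2, this places the threshold for exact selection at $t^2=k$, up to logarithms. The last statement shows that the density condition in Assumption 2 cannot be dropped for this class of procedures.

## 5 Conclusion

For generic coefficients, and under the assumptions of Section 3, the share of signals that must remain hidden is of order $1/t^2$ in the least favourable design, up to logarithms. Hidden signals are thus individually rare, as CKP expected, and one covariate at a time testing can match the coefficient error of best subset selection. Once the number of signals dominates $t^2$, however, some of them can escape every procedure of this type that retains a small fraction of the covariates.

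The results have limits. The exponent $2R$ is large, so the theorems concern rates, and we make no claim about small samples. The eigenvalue $\phi$ is of order $k_0N^\varepsilon$, whereas best subset selection needs only order $2k$. We do not prove an oracle prediction rate for unidentified models, and we do not cover weakly exogenous regressors. Finally, Theorem 4 does not apply to all polynomial-time methods, since testing pairs would resolve design (5). Whether testing a bounded number of covariates jointly lowers the threshold on every design remains open.

## A Appendix

### A.1 Additional notations and definitions

For $v\in\mathbb R^n$ and a set $A$, let

$$d(v,A)=\|M_AXv\|,\qquad d_r(v,A)=\|M_A^{(r)}X^{(r)}v\|.$$

These are the minima of $\|X(v-w)\|$ and $\|X^{(r)}(v-w)\|$ over $w$ supported on $A$, and both decrease as $A$ grows. If $|A\cup\operatorname{supp}(v)|\le H$, Assumption 3 gives

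$$d_r(v,A)\le d(v,A)\le\kappa\,d_r(v,A). \tag{A.1}$$

By (3), this size condition holds wherever (A.1) is used below. We write $e_j$ for the $j$th unit vector, $\gamma=\kappa G$, and $\theta_{j,r}$ for the net effect $\theta_j(B_r)$ computed in block $r$. Note that $\theta_{j,r}$ does not depend on $s_r$.

### A.2 Lemmas

The lemmas hold for any design, and will be applied within blocks.

**Lemma A1.** *Suppose $E\exp(w'e)\le\exp(\nu^2\|w\|^2/2)$ for all $w$. Let $B$ be fixed and $N\ge\max(n,2)$. With probability at least $1-2N^{-3}$,*

$$\|(P_{B\cup D}-P_B)e\|\le4\nu\sqrt{|D|\ln N}\quad\text{for all sets }D.$$

*Proof.* Let $P$ be a projection of rank at most $p$, and let $g$ be an independent standard normal vector. Then

$$E\exp\Big(\frac{\|Pe\|^2}{4\nu^2}\Big)=E\exp\Big(\frac{g'Pe}{\sqrt2\,\nu}\Big)\le E\exp\Big(\frac{\|Pg\|^2}{4}\Big)\le2^{p/2}.$$

Hence $\Pr(\|Pe\|^2>16\nu^2p\ln N)\le2^{p/2}N^{-4p}$. There are at most $N^p$ sets of size $p$, and $\sum_{p\ge1}(\sqrt2N^{-3})^p\le2N^{-3}$. ∎

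**Lemma A2.** *Let $B$ be obtained from $A$ as in Step 1, with any probabilities $\pi_j$. Then $E\sum_j\pi_j\theta_j(B)^2\le\|M_A\mu\|^2/h$, where the expectation is over the draws.*

*Proof.* Draw $j_1,\dots,j_h$ independently from $\pi$, and put $A(l)=A\cup\{j_1,\dots,j_l\}$. The expectation equals $h^{-1}\sum_{l=0}^{h-1}E\,\theta_{j_{l+1}}(A(l))^2$. The sum telescopes, because

$$\theta_{j_{l+1}}(A(l))^2=\|M_{A(l)}\mu\|^2-\|M_{A(l+1)}\mu\|^2.\qquad∎$$

**Lemma A3.** *Let $A$ be obtained from $B$ by $p\ge1$ forward selection steps on $\mu+e$. With $V=\sum_{i\in S}|\beta_i|\,\|M_Bx_i\|$,*

$$\|M_A\mu\|\le2V/\sqrt p+2\|(P_{A\cup S}-P_B)e\|.$$

*Proof.* We may assume $V>0$. Let $A(l)$ be the set after $l$ steps. Put $z_l=M_{A(l)}(\mu+e)$ and $\Delta_l=\|z_l\|^2-\|M_Be\|^2$. Since

$$\|z_l\|^2=z_l'\mu+z_l'M_Be\le z_l'\mu+\tfrac12\|z_l\|^2+\tfrac12\|M_Be\|^2,$$

we have $\Delta_l\le2z_l'\mu$. The greedy choice gives

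$$|z_l'x_i|\le\|M_{A(l)}x_i\|\sqrt{\Delta_l-\Delta_{l+1}}\le\|M_Bx_i\|\sqrt{\Delta_l-\Delta_{l+1}}.$$

Thus $\Delta_l\le2V\sqrt{\Delta_l-\Delta_{l+1}}$. If $\Delta_p>0$, then all earlier $\Delta_l$ are positive and $1/\Delta_{l+1}-1/\Delta_l\ge1/(4V^2)$. In either case $\Delta_p\le4V^2/p$.

Let $\Pi_0=P_{A\cup S}-P_B$ and $\Pi_1=P_{A\cup S}-P_A$. Removing the common component $M_{A\cup S}e$ gives

$$\Delta_p=\|M_A\mu+\Pi_1e\|^2-\|\Pi_0e\|^2.$$

The claim follows because $\|\Pi_1e\|\le\|\Pi_0e\|$. ∎

### A.3 Proofs of Propositions and Theorems

#### A.3.1 Proof of Proposition 1

We drop the index $i$ from $a$, $J$ and $Z$, and assume $x_i\ne0$, since otherwise $J_r=0$.

We first show that $a_r\le\gamma J_{r-1}$ for any data. Choose $l<r$ with $s_l=\underline s_{r-1}$, so that $s_r\ge s_l/G$. If $l=0$, then $a_r\le Ga_0$. If $l\ge1$, then $B_l\subset B_r$, and (A.1) gives $d_r(e_i,B_r)\le\kappa d_l(e_i,B_l)$, so $a_r\le\gamma a_l$. Consequently

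$$J_r/J_{r-1}\le\sqrt2\,\gamma. \tag{A.2}$$

Now fix $u$ and all coefficients other than $\beta_i$. Let $f(b)$ be the expectation of $J_r\gamma^{-Z_r}$ over the randomisation of the run when $\beta_i=b$. To bound the integral of $f$, consider an auxiliary experiment in which $b\sim N(0,a_0^{-2})$.

Steps 2 and 3 of stage $r$ use the data only through

$$z_r=s_r^{-1}M^{(r)}_{B_r}\tilde y=b\,s_r^{-1}M^{(r)}_{B_r}x_i^{(r)}+v_r+M^{(r)}_{B_r}\xi,$$

where $v_r$ is determined by $B_r$ and the quantities held fixed. Let the *history* consist of the random controls, the tie-breaking variables and the vectors $z_l$ along the given schedule. Given the preceding history, the distribution of the controls does not involve $b$. The likelihood of $b$ is therefore a product of Gaussian factors with precisions $a_l^2$. It follows that, given the history up to and including Step 1 of stage $r$, $b$ is normal with variance $J_{r-1}^{-2}$. The quantities $a_r$, $J_r$ and $Z_{r-1}$ are known at that point.

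Suppose $a_r>0$. Then $\hat t_{i,r}$ is the sum of $a_rb$, a known constant and an independent standard normal variable. It is conditionally normal with variance $1+a_r^2/J_{r-1}^2=J_r^2/J_{r-1}^2$. Whatever its conditional mean,

$$\Pr(|\hat t_{i,r}|\le7c\mid\text{history})\le\frac{14c}{\sqrt{2\pi}}\,\frac{J_{r-1}}{J_r}.$$

Combining this with (A.2),

$$E[J_r\gamma^{-Z_r}\mid\text{history}]\le J_{r-1}\gamma^{-Z_{r-1}}\Big(\frac{14c}{\sqrt{2\pi}}+\sqrt2\Big)\le7c\,J_{r-1}\gamma^{-Z_{r-1}}.$$

The final bound is immediate if $a_r=0$. Iterating gives $Ef(b)\le a_0(7c)^r$ in the auxiliary experiment.

On the interval $|b|\le1/a_0$, the auxiliary density is at least $a_0(2\pi e)^{-1/2}\ge a_0/5$. Hence

$$\int_{|b|\le1/a_0}f(b)\,db\le5(7c)^r.$$

Under Assumption 2, the true conditional density $p$ of $\beta_i$ is supported on this interval and satisfies $|b|p(b)\le K$. So $\int|b|f(b)p(b)\,db\le5K(7c)^r$. Averaging over $u$ and the other coefficients proves (4). ∎

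#### A.3.2 Proof of Theorem 1

*The event $\Omega$.* For every schedule and every $r\le R$, we require

$$\|(P^{(r)}_{B_r\cup D}-P^{(r)}_{B_r})(u^{(r)}+s_r\xi)\|\le cs_r\sqrt{|D|}\quad\text{for all }D, \tag{A.3}$$

$$\sum_j\pi_j\theta_{j,r}^2\le N^{1/m}d_r(\beta,A_{r-1})^2/h, \tag{A.4}$$

$$\sum_{i\in S}|\beta_i|J_{i,r}\gamma^{-Z_{i,r}}\le q\gamma^{-m}. \tag{A.5}$$

For the last two blocks, we require

$$\|(P^{(R+1)}_{L_0\cup D}-P^{(R+1)}_{L_0})u^{(R+1)}\|\le c\sigma\sqrt{|D|}\quad\text{for all }D, \tag{A.6}$$

$$\|(P^{(R+2)}_{L}-P^{(R+2)}_{L\setminus\{j\}})u^{(R+2)}\|\le c\sigma\quad\text{for all }j\in L. \tag{A.7}$$

Condition on $\beta$, the earlier blocks and the randomisation that determines $B_r$. By Assumption 1, $u^{(r)}+s_r\xi$ then satisfies the hypothesis of Lemma A1 with $\nu^2=2s_r^2$. So each instance of (A.3) fails with probability at most $2N^{-3}$. In the same way, (A.6) and (A.7) together fail with probability at most $4N^{-2}$.

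By Lemma A2 and Markov's inequality, each instance of (A.4) fails with probability at most $N^{-1/m}$. Since $\gamma^m\le(2\kappa)^mN^{1/m}$, Proposition 1 shows that each instance of (A.5) fails with probability at most

$$5kK(7c)^R\gamma^m/q\le C(\ln N)^{R/2}N^{-1/m}.$$

There are at most $QR$ instances of each condition, and $1/m>\varepsilon/9$. Hence $\Pr(\Omega)\ge1-N^{-\varepsilon/20}$ for $N\ge N_0$. We also take $N_0$ large enough that $N>2^R$ and $N^{1/m}\ge64\kappa^2$.

From now on we work on $\Omega$. Taking $D=\{j\}$ in (A.3) gives

$$|\hat t_{j,r}-\theta_{j,r}/s_r|\le c. \tag{A.8}$$

*Bounds along every schedule.* Let $W_r=\sum_jF^{D_{j,r}}$. We prove by induction that

$$W_r\le2^rn,\qquad d(\beta,A_r)\le4\kappa c\sqrt q\,\underline s_r. \tag{A.9}$$

Both hold for $r=0$, because $\|\mu\|\le s_0$. Suppose they hold for $r-1$. Then $d_r(\beta,A_{r-1})\le4\kappa c\sqrt q\,Gs_r$. By (A.8), a rejection at stage $r$ implies $|\theta_{j,r}|>cs_r$. By (A.4) and $G^2\le4N^{1/m}$, the total probability $\pi$ of the rejected covariates is at most

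$$16\kappa^2G^2N^{1/m}q/h\le64\kappa^2N^{-3/m}\le1/F.$$

Therefore $W_r\le2W_{r-1}\le2^rn<N^2=F^m$. In particular,

$$D_{j,r}<m\quad\text{for every }j. \tag{A.10}$$

Since $Z_{i,r}\le D_{i,r}$ and $a_{i,r}\le J_{i,r}$, (A.5) now gives

$$\sum_{i\in S}|\beta_i|\,d_r(e_i,B_r)\le qs_r. \tag{A.11}$$

Apply Lemma A3 with $p=q$, using (A.3) and $k\le q$. This yields

$$d_r(\beta,A_r)\le2s_r\sqrt q+2cs_r\sqrt{2q}\le4cs_r\sqrt q.$$

By (A.1), $d(\beta,A_r)\le4\kappa c\sqrt q\,s_r$. Also $d(\beta,A_r)\le d(\beta,A_{r-1})$. This completes the induction.

*A schedule for each signal.* Fix $i\in S$ and construct a path in the tree as follows. Once $s_1,\dots,s_{r-1}$ have been chosen, $B_r$ and $\theta_{i,r}$ are determined. The lowest admissible level is $s^-=\max(\sigma,\underline s_{r-1}/G)$. Choose $s_r$ to be the smallest grid value such that

$$s_r\ge s^-\quad\text{and}\quad|\theta_{i,r}|\le6cs_r.$$

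Such a value exists because $|\theta_{i,r}|\le\|\mu\|\le s_0$. By (A.8), $|\hat t_{i,r}|\le7c$ at every stage of this path, so $Z_{i,R}=0$.

If $s_r>s^-$, then $s_r/2$ is also admissible, and minimality gives $|\theta_{i,r}|>3cs_r$. By (A.8), signal $i$ is then significant at stage $r$. By (A.10), this happens fewer than $m$ times. So $s_r=s^-$ at more than $m^2$ stages. As $s_0/\sigma\le G^{m^2}$, some stage $r$ of the path has $s_r=\sigma$. At that stage $B_r\subset L_0$, and therefore

$$d(e_i,L_0)\le\kappa\,d_r(e_i,B_r)=\kappa\sigma a_{i,r}\le\kappa\sigma J_{i,R}.$$

The path depends on $\beta$, but it is one of $Q$ fixed schedules. Thus

$$|\beta_i|\,d(e_i,L_0)\,I_\Omega\le\kappa\sigma\sum_{\text{schedules}}|\beta_i|J_{i,R}\gamma^{-Z_{i,R}}.$$

Applying Proposition 1 to each term gives

$$E\big[|\beta_i|\,d(e_i,L_0)\,I_\Omega\big]\le5\kappa\sigma KQ(7c)^R\le CK\sigma(\ln N)^{3R/2}. \tag{A.12}$$

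Since $L_0\subset L$, part (a) follows.

*The omitted part of the regression function.* Let $V_0=\sum_{i\in S}|\beta_i|\,d(e_i,L_0)$. Applying (A.11) at any stage with $s_r=\sigma$ shows that $V_0\le\kappa\sigma q$. Hence

$$p=\max\{1,\lceil V_0/(\kappa\sigma)\rceil\}\le q.$$

Apply Lemma A3 to the first $p$ forward steps in block $R+1$. Later steps can only reduce the distance. By (A.1) and (A.6),

$$\|M_L\mu\|^2\le\kappa^2\big[8V_0^2/p+8c^2\sigma^2(p+k)\big]\le C(\ln N)(\sigma V_0+\sigma^2k).$$

Part (b) follows from (A.12), because $3R/2+1\le2R$. ∎

#### A.3.3 Proof of Theorem 2

By enlarging $C$, we may assume $t>3\kappa c$. Work on the event $\Omega\cap\{\min_it_i\ge t\}$. If some signal $i$ is not in $L$, put $A=(L\cup S)\setminus\{i\}$. By (2) and (3),

$$\|M_L\mu\|\ge\|M_A\mu\|=|\beta_i|\,\|M_Ax_i\|\ge\sigma t.$$

By Theorem 1(b) and Markov's inequality, this has probability at most $CKk\ell_N/t^2$.

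Suppose instead that $S\subset L$. By (A.7), the final $t$-ratio of each $j\in L$ is within $c$ of $\beta_j\,d_{R+2}(e_j,L\setminus\{j\})/\sigma$. This number is zero for $j\notin S$. For $j\in S$, its absolute value is at least $t/\kappa>3c$. Hence $\hat S=S$. ∎

#### A.3.4 Proof of Theorem 3

Put $\nu=\kappa/\sqrt{T\phi}$, so that $\|v\|\le\nu\|X^{(R+2)}v\|$ for every $H$-sparse $v$. Let $\hat\beta$ and $\beta^*$ be the coefficients from regressing $y^{(R+2)}$ and $\mu^{(R+2)}$ on $L$, extended by zeros. Then

$$\|\beta^*-\beta\|\le\nu\,d_{R+2}(\beta,L)\le\nu\|M_L\mu\|.$$

For $j\in L$, let $\lambda_j=c\sigma/d_{R+2}(e_j,L\setminus\{j\})$, which is at most $c\sigma\nu$. On $\Omega$, (A.7) gives $|\hat\beta_j-\beta_j^*|\le\lambda_j$. Covariate $j$ is retained exactly when $|\hat\beta_j|>2\lambda_j$. If it is retained then $|\beta_j^*|>\lambda_j$, and if it is not then $|\beta_j^*|\le3\lambda_j$. In both cases

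$$|\tilde\beta_j-\beta_j^*|\le\min(|\beta_j^*|,\,3c\sigma\nu).$$

Use the second bound for $j\in S$ and the first for $j\notin S$. This gives

$$\|\tilde\beta-\beta^*\|^2\le9kc^2\sigma^2\nu^2+\|\beta^*-\beta\|^2,$$

and so $\|\tilde\beta-\beta\|^2\le\nu^2(18kc^2\sigma^2+4\|M_L\mu\|^2)$. Part (a) follows from Theorem 1(b).

Each misclassified covariate contributes at least $b^2/4$ to $\|\tilde\beta-\beta\|^2$, which gives the bound in part (b). Under the stated limits the number of errors is $o_p(k)$, and the claims about the two rates follow. ∎

#### A.3.5 Proof of Theorem 4

Call a pair of signals *balanced* if its two coefficients differ by at most $\rho^2$. Condition on $\beta$, and consider a balanced pair, say $(1,2)$. We claim that the probability that either member is ever picked is at most $13\eta$.

Let $z=\beta_1x_1+\beta_2x_2+u$. Then $y-z$ is a function of the other covariates, which are independent of $(x_1,x_2,z)$. The rows of $(x_1,z)$ are independent bivariate normal vectors, and the covariance between their two entries satisfies

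$$|\beta_1-(1-2\rho^2)\beta_2|\le5\rho^2.$$

The entries of $x_1$ have unit variance, and those of $z$ have conditional variance at least $\sigma^2$ given $x_1$. So the Kullback–Leibler divergence of the law of $(x_1,z)$ from the product of its marginals is at most

$$\frac T2\ln\Big(1+\frac{25\rho^4}{\sigma^2}\Big)\le\frac{25T\rho^4}{2\sigma^2}=\frac{25\eta^2}{2}.$$

By Pinsker's inequality, the total variation distance is at most $5\eta/2$.

We use the following property of the procedure. With $y$ and the randomisation held fixed, removing a covariate from the pool does not alter the run before the time at which that covariate is first picked. Compare three experiments.

(i) Remove $x_2$ from the pool, leaving $y$ unchanged. If $x_1$ is the first member of the pair to be picked in the original run, then it is also picked here.

(ii) Next replace $x_1$ in the pool by an independent $N(0,I_T)$ vector $x_1^\circ$, again leaving $y$ unchanged. The probability that this covariate is picked changes by at most $5\eta/2$.

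(iii) Finally add a partner $x_2^\circ$, so that $(x_1^\circ,x_2^\circ)$ has the law (5) and is independent of everything else. If $x_1^\circ$ is picked in (ii), then some member of the new pair is picked here.

In (iii), the new pair is exchangeable with the $(n-k)/2\ge n/4$ pairs outside $S$. The procedure does not use labels, and it picks from at most $H$ pairs. It therefore picks from the new pair with probability at most $4H/n\le4\eta$.

So $x_1$ is the first member of the pair to be picked with probability at most $13\eta/2$. The same holds for $x_2$, which proves the claim.

Each of the $k/2$ pairs of signals is balanced, independently, with probability $2\rho^2-\rho^4\ge\eta^2/t^2$. Summing the claim over balanced pairs gives the bound on $E|S\setminus\check S|$. Applying it to the first balanced pair, when there is one, gives the bound on $\Pr(S\not\subset\check S)$. If all coefficients equal one, every pair is balanced, which gives the last statement. ∎
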